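# Insensitizing exact controls for Schrödinger and plate equations, and controllability of cascade systems by a single control, without the Geometric Control Condition

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 35Q41, 35B60, 35K52, 93B05, 93B07.

**Abstract.** We consider chains of $n$ Schrödinger equations in a smooth bounded domain of $\mathbb R^d$, $d\ge2$, driven by one internal or boundary control. Each link of the chain acts in a smooth interior region with connected complement, and is continuous and positive up to the edge of that region. Characteristic functions are the basic example. Consecutive regions have disjoint closures, and the control may be located anywhere outside the last one. No condition is imposed on rays, and all the regions may be arbitrarily small.

We prove that the Fattorini–Hautus test, which always holds for pure cascades, implies observability in every positive time with a loss $e^{\kappa\sqrt\lambda}$ at energy $\lambda$. The power $\sqrt\lambda$ is optimal. For the same regions we deduce:

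- exact insensitizing controls for the Schrödinger and hinged plate equations, for zero initial data and sources of Gevrey order $<2$ in time;
- null controllability in any time of two fourth-order parabolic equations in cascade;
- an observability inequality for heat cascades with any Hölder exponent below one. The exponent one, which would give their null controllability, is not reached.

## 1. Introduction

A control is insensitizing, in the sense of J.-L. Lions [18], if a given measurement of the state does not react, at first order, to errors in the initial data. Finding such a control amounts to controlling two equations in cascade by acting on only one of them. The model cascade is

$$
\begin{cases}
e^{i\vartheta}y_{1,t}-\Delta y_1+\mathbf 1_O\,y_2=0&\text{in }(0,T)\times\Omega,\\
e^{i\vartheta}y_{2,t}-\Delta y_2=\mathbf 1_\omega\, g&\text{in }(0,T)\times\Omega,\\
y_1=y_2=0&\text{on }(0,T)\times\partial\Omega .
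\end{cases}\tag{1.1}
$$

It is of Schrödinger type for $\vartheta=\pm\pi/2$ and of heat type for $|\vartheta|<\pi/2$. If $O$ meets $\omega$, the unobserved adjoint component can be read off from the equation in $O\cap\omega$. The difficult case is $O\cap\omega=\emptyset$.

**Earlier work on disjoint control and coupling regions**

Alabau-Boussouira [1] proved by the two-level energy method that an abstract second-order cascade with nonnegative coupling is exactly observable in large time if and only if the observation and the coupling both observe the scalar equation. For waves this leads to the Geometric Control Condition (GCC) of [5] on both regions. Transmutation then gives results for heat and Schrödinger cascades with Lipschitz couplings, under the same hypothesis. Longer cascades, symmetric couplings and minimal times are treated in [2, 3, 9, 8], again under conditions on rays. It is pointed out in [1] that GCC is not necessary for the scalar heat and Schrödinger equations, and it is expected there to be superfluous for heat cascades.

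Much less is known without GCC. For Schrödinger cascades, Rosier and de Teresa [22] treat rectangular domains by periodicity. López-García, Mercado and de Teresa [19] use geometric hypotheses that provide a global Carleman weight. For heat cascades, Kavian and de Teresa [13] prove unique continuation for arbitrary regions. Their argument uses time analyticity, so it is qualitative and does not apply to Schrödinger equations. In dimension one the moment method gives precise results; see [4, 17].

For a single Schrödinger equation, any open set observes the solution in any time, with logarithmic stability. We refer to Phung [21], and to Laurent and Léautaud [14] for the optimal estimate. To our knowledge, no analogue was available for (1.1) with disjoint regions in a general domain, even at the level of uniqueness.

**The results of this paper**

Theorem 2.1 extends the scalar estimate to cascades of any length whose links are of the type $\mathbf 1_O$, with $O\Subset\Omega$ smooth and $\Omega\setminus\overline O$ connected. Consecutive coupling regions must have disjoint closures. Arbitrary bounded potentials and backward couplings are allowed, and the only possible obstruction is then a finite-dimensional space of generalized eigenfunctions. Section 3 gives the applications listed in the abstract.

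From [1] we take two ideas: the pairing of the two equations, which produces $\int_O|u_1|^2$, and the use of different energy levels for the two components. In [1] this integral is compared with the conserved energy of $u_1$. Without GCC, that comparison loses a factor $e^{C\mu}$ at spatial frequency $\mu$, and the argument breaks down.

We localize the method instead. If the observation is very small, the observed component is negligible outside $O$. The pairing then involves $u_1$ only in $O$, where rays are straight and escape. We deduce that the local energy of an almost invisible solution must grow, in one direction of time, faster than $e^{\gamma\mu|t|}$ for any fixed $\gamma$. In any positive time this exceeds the factor $e^{C\mu}$ that tunnelling allows.

The stationary problem behind this argument is the Born transmission problem of Cakoni, Colton and Rezac [6], for which Hovsepyan [12] found an eigenvalue-free strip. We do not use these results. The Gaussian transform in time comes from Robbiano and Lebeau–Robbiano (see [16]), and the control of very regular data from Lebeau [15].

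## 2. Observability and controllability of $n$-coupled cascade Schrödinger systems

### 2.1. Observability by a single observation

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded, open and connected, with smooth boundary $\Gamma$. We write $\|\cdot\|_X$ for the $L^2$ norm on a set $X$, and $\|\cdot\|$ when $X=\Omega$.

**Definition.** We call $(O,c)$ a *coupling pair* if

- $O\Subset\Omega$ is a nonempty open set with smooth boundary, and $\Omega\setminus\overline O$ is connected;
- $c$ is continuous and positive on $\overline O$, and zero elsewhere.

Let $n\ge2$, $H=L^2(\Omega;\mathbb C^n)$ and $\mathcal C=(c_{jk})\in L^\infty(\Omega;\mathbb C^{n\times n})$. Let $\mathcal A=-\Delta+\mathcal C$, with domain $(H^2\cap H^1_0(\Omega))^n$. We consider

$$
iU'=\mathcal AU,\qquad U(0)=U^0,\qquad U=(u_1,\dots,u_n).\tag{2.1}
$$

#### 2.1.1. Main results

We use the following hypotheses.

**(A1)** $c_{jk}=0$ for $k<j-1$.

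**(A2)** With $c_j=c_{j+1,j}$, there are sets $O_j$ such that $(O_j,c_j)$ is a coupling pair for $1\le j\le n-1$. Moreover $\overline O_j\cap\overline O_{j+1}=\emptyset$ for $j\le n-2$.

**(A3)** Either $\mathbf B^*U=u_n|_\omega$ and $G=L^2(\omega)$, where $\omega\subset\Omega$ is open and not contained in $\overline O_{n-1}$; or $\mathbf B^*U=\partial_\nu u_n|_{\Gamma_0}$ and $G=L^2(\Gamma_0)$, where $\Gamma_0\subset\Gamma$ is open and nonempty.

**(A4)** (Fattorini–Hautus test) No eigenfunction of $\mathcal A$ lies in $\ker\mathbf B^*$.

We define the part of $U^0$ of energy close to $\lambda\in\mathbb R$, and a weak norm, by

$$
\mathcal F_\lambda U^0=\int_{\mathbb R}e^{i\lambda t-t^2}U(t)\,dt,\qquad
|U^0|_\kappa=\sup_{\lambda\in\mathbb R}e^{-\kappa\sqrt{|\lambda|}}\,\|\mathcal F_\lambda U^0\|.\tag{2.2}
$$

Thus $\mathcal F_\lambda=\sqrt\pi\,e^{-(\mathcal A-\lambda)^2/4}$. These operators are uniformly bounded on $H$.

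**Theorem 2.1.** *Assume* (A1)–(A3). *There is $\kappa>0$ such that the following holds for every $T>0$.*

*(i) The space $\mathcal N_T=\{U^0\in D(\mathcal A):\mathbf B^*U=0\text{ on }(0,T)\}$ is finite-dimensional and invariant under $\mathcal A$. It is trivial if and only if* (A4) *holds.*

*(ii) If* (A4) *holds, there is $C_T$ such that*

$$
|U^0|_\kappa\le C_T\,\|\mathbf B^*U\|_{L^2(0,T;G)}\qquad\forall\,U^0\in D(\mathcal A).\tag{2.3}
$$

*(iii)* (A4) *holds for pure cascades, that is, when $c_{jk}=0$ for $k>j$ and all the $c_{jj}$ equal the same real function.*

**Corollary 2.2.** *Under* (A1)–(A4), *for all $T>0$, $\mu\ge1$ and $U^0\in D(\mathcal A)$,*

$$
\|U^0\|\le C_T\,e^{(\kappa+1)\mu}\|\mathbf B^*U\|_{L^2(0,T;G)}+C\mu^{-2}\|U^0\|_{H^2}.\tag{2.4}
$$

**Remark 2.3.** Let $\Omega$ be a disc and $\omega\Subset\Omega$. The normalized whispering gallery eigenfunctions $\varphi_k$ satisfy $\|\varphi_k\|_\omega\le Ce^{-a\sqrt{\lambda_k}}$ with $a>0$, where $\sqrt{\lambda_k}$ is comparable to $k$. Taking $U^0=(0,\dots,0,\varphi_k)$ in a pure cascade without potential shows that $\sqrt{|\lambda|}$ cannot be replaced by $o(\sqrt{|\lambda|})$.

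#### 2.1.2. Proofs of the main results

We begin with a Carleman estimate. The computation is classical, but we need weights that vary on scales depending on $\mu$.

**Lemma 2.4.** *Let $\psi\in C^\infty(\overline\Omega;\mathbb R)$ have no critical point in a compact set $\Sigma\subset\overline\Omega$. There are $C_0\ge1$ and $C$ with the following property. Let $\mu\ge1$ and $\lambda\in[-2\mu^2,2\mu^2]$, and let $w\in H^2\cap H^1_0(\Omega)$ be supported in $\Sigma$. Let $f$ be smooth near $\psi(\operatorname{supp}w)$ and satisfy on this set*

$$
f'>0,\qquad f'f''\ge C_0(\mu^2+f'^2),\qquad f'^2f''\ge C_0\big(f''+|f'''|+|f''''|\big).\tag{2.5}
$$

*Then, with $f$ and its derivatives evaluated at $\psi$,*

$$
\begin{aligned}
&\int_\Omega e^{2f}\big(f'^2f''|w|^2+f''|\nabla\psi\cdot\nabla w|^2+f'|\nabla w|^2\big)\\
&\qquad\le C\int_\Omega e^{2f}|(\Delta+\lambda)w|^2+C\int_\Gamma e^{2f}f'\,(\partial_\nu\psi)_+|\partial_\nu w|^2 .
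\end{aligned}\tag{2.6}
$$

*Proof.* Put $\Phi=f(\psi)$, $z=e^\Phi w$, $S=\Delta+\lambda+|\nabla\Phi|^2$ and $D=2\nabla\Phi\cdot\nabla+\Delta\Phi$. Then $e^\Phi(\Delta+\lambda)w=Sz-Dz$. Integration by parts gives

$$
-2\operatorname{Re}\langle Sz,Dz\rangle=\int_\Omega\Big(4\nabla^2\Phi(\nabla z,\nabla\bar z)+\big(4\nabla^2\Phi(\nabla\Phi,\nabla\Phi)-\Delta^2\Phi\big)|z|^2\Big)-2\int_\Gamma\partial_\nu\Phi\,|\partial_\nu z|^2 .
$$

Here $\nabla^2\Phi=f''\,\nabla\psi\otimes\nabla\psi+f'\,\nabla^2\psi$. By (2.5), $f'\ge1$ and

$$f'(\mu^2+f'^2)+f''+|f'''|+|f''''|\le 2C_0^{-1}f'^2f''.$$

Set $I=\int f'^2f''|z|^2$ and $a=4\min_\Sigma|\nabla\psi|^4$. The integral over $\Omega$ above is then at least

$$
4\int f''|\nabla\psi\cdot\nabla z|^2+(a-C/C_0)\,I-C\int f'|\nabla z|^2,
$$

with $C$ independent of $C_0$. Multiplying $Sz$ by $f'\bar z$ and integrating, we get

$$
\int f'|\nabla z|^2\le\|Sz\|\,\|f'z\|+CI/C_0\le CC_0^{-1/2}\big(\|Sz\|^2+I\big).
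$$

For $C_0$ large, the negative terms are absorbed by $\|Sz\|^2+aI$. We return to $w$ through $e^\Phi\nabla w=\nabla z-f'z\nabla\psi$. ∎

If $\ell\ge2C_0$ and $K$ is large, then $f(r)=K\mu e^{\ell r}+\text{const}$ satisfies (2.5) on $\psi(\Sigma)$ for large $\mu$. We call $f(\psi)$ an *exponential weight*. For such a weight, the left side of (2.6) dominates $\mu^3\|e^fw\|^2+\mu\|e^f\nabla w\|^2$.

We also use the Fursikov–Imanuvilov lemma ([10]; see [7, Lemma 2.68]). If $X$ is a smooth bounded connected open set and $\omega_0\Subset X$ is a ball, there is a function in $C^\infty(\overline X)$ that is positive in $X$, zero on $\partial X$, and has no critical point in $\overline X\setminus\omega_0$.

*Asymptotic conventions.* We consider sequences $\mu\to\infty$ and $\lambda\in\mathbb R$ with $\lambda/\mu^2\to1$, together with sequences of entire functions of a variable $s$ with values in $H^2\cap H^1_0(\Omega)$. The index of the sequence is omitted, and a prime on these functions denotes $\partial_s$. We set

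$$P=i\mu\,\partial_s+\Delta+\lambda .$$

The symbols $\mathcal O$ and $o$ are uniform for $s$ in each compact subset of $\mathbb C$. By Cauchy's formula, any such bound on a seminorm of a function also holds for its $s$-derivative.

The next proposition treats one link of the cascade and is the core of the paper.

**Proposition 2.5.** *Let $(O,c)$ be a coupling pair and $V\subset\Omega$ an open neighbourhood of $\overline O$. Let $a_1,a_2\in L^\infty(\Omega)$ and $K>0$. Let $|v|_{\rm obs}$ denote either $\|v\|_{H^{-2}(\omega)}$, with $\omega\subset\Omega$ open and not contained in $\overline O$, or $\|\partial_\nu v\|_{L^2(\Gamma_0)}$. There are $K'>0$ and norms $N=N_\mu$, satisfying*

$$
\|u\|_O+\|v\|\le N(u,v)\le e^{K'\mu}(\|u\|+\|v\|),\tag{2.7}
$$

*with the following property. If*

$$
\begin{gathered}
N(u,v)=\mathcal O(1),\qquad\|u\|_{H^1}=\mathcal O(e^{K\mu}),\qquad\|Pu-a_1u\|_V=\mathcal O(1),\\
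\|Pv-a_2v-\mu cu\|+|v|_{\rm obs}=\mathcal O(e^{-K'\mu}),
\end{gathered}\tag{2.8}
$$

*then $N(u(0),v(0))\to0$.*

*Proof.* **Step 0: the norm.** Put $E=\Omega\setminus\overline O$.

In the internal case, choose balls $\omega_0\Subset\omega_1\Subset\omega\cap E$ and apply the Fursikov–Imanuvilov lemma in $E$. In the boundary case, apply it in a smooth enlargement of $E$ across a small part of $\Gamma_0$, with the critical points outside $\overline\Omega$, and set $\omega_0=\omega_1=\emptyset$.

Add to the resulting function a small multiple of a nonnegative cut-off equal to $1$ near $\Gamma$ and to $0$ near $\overline O$. Then extend it smoothly to $O$ with negative values. This gives $\psi\in C^\infty(\overline\Omega)$ and $r_0>0$ such that:

- $O=\{\psi<0\}$ and $\partial O=\{\psi=0\}$;
- $\{\psi\le r_0\}$ is a compact subset of $V\setminus\overline\omega_1$;
- $\nabla\psi\neq0$ on $\{\psi\ge-r_0\}\setminus\omega_0$;
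- $\partial_\nu\psi<0$ on $\Gamma$ in the internal case, and on $\Gamma\setminus\Gamma_0$ in the boundary case.

Take exponential weights

$$
\Phi_1=K_1\mu(e^{-\ell\psi}-1),\qquad\Phi_2=K_2\mu(e^{\ell\psi}-1).
$$

The first is associated with $-\psi$ on $\{|\psi|\le r_0\}$, and the second with $\psi$ on $\{\psi\ge-r_0\}\setminus\omega_0$. Choose $K_1$ so large that $\Phi_1\le-(K+1)\mu$ on $\{\psi\ge r_0/2\}$. Choose $K_2\ge2K_1$, so that $\Phi_2\ge-2\Phi_1$ on $E$. Let $K_3=\max\Phi_2/\mu$ and $K'=4K_3+4$, and define

$$
N(u,v)=\|u\|_O+\|v\|_O+\mu^{-1/2}\|e^{\Phi_1}u\|_E+\|e^{\Phi_2}v\|_E .
$$

Then (2.7) holds. Since $N(u',v')=\mathcal O(1)$, the equations in (2.8) give

$$
\begin{gathered}
\|(\Delta+\lambda)u\|_O+\|(\Delta+\lambda)v\|_O+\|e^{\Phi_2}(\Delta+\lambda)v\|_E=\mathcal O(\mu),\\
\|e^{\Phi_1}(\Delta+\lambda)u\|_{\{0<\psi<r_0\}}=\mathcal O(\mu^{3/2}).
\end{gathered}\tag{2.9}
$$

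Hence $\|v\|_{H^k}=\mathcal O(\mu^k)$ for $k=0,1,2$. Caccioppoli's inequality gives

$$
\|\nabla u\|_{\{\psi<-1/\mu\}}\le C\mu\|u\|_O+\mathcal O(1).\tag{2.10}
$$

**Step 1: $v$ decays outside $O$.** Interpolation between $H^{-2}$ and $H^2$ yields $\|v\|_{H^1(\omega_1)}=\mathcal O(\mu^2e^{-(K_3+1)\mu})$. Let $\chi$ be a fixed cut-off, equal to $0$ on $\{\psi\le-r_0\}\cup\omega_0$ and to $1$ outside $\{\psi<-r_0/2\}\cup\omega_1$.

Apply (2.6) to $\chi v$ with the weight $\Phi_2$. The commutator terms and the boundary term are exponentially small, since $\Phi_2\le-\epsilon\mu$ on $\{\psi\le-r_0/2\}$ and $\Phi_2\le K_3\mu$ everywhere. As $\Phi_2\le0$ in $O$, (2.9) gives

$$
\mu^{3/2}\|e^{\Phi_2}v\|_E+\mu^{1/2}\|e^{\Phi_2}\nabla v\|_E=\mathcal O(\mu).\tag{2.11}
$$

**Step 2: $v$ is small near $\partial O$.** Let $\mu^{-0.9}\le\delta\le\mu^{-0.8}$. On $[-\mu^{-0.7},\delta]$ take

$$f(r)=-b\log\Big(1-\frac r{2\delta}\Big),\qquad b=\max\big(10,\,3\sqrt{C_0}\big).$$

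With $y=2\delta-r\le2\mu^{-0.7}$ we have $f^{(k)}=(k-1)!\,b\,y^{-k}$. Since $y^{-3}\ge\mu^{2.1}/8$, condition (2.5) holds for large $\mu$. Also $e^f\le2^b$ on the whole interval, and $e^f\ge(2/3)^b$ on $[-\delta,\delta]$.

Apply (2.6) to $\chi(\psi)v$, where $\chi$ is supported in $[-\mu^{-0.7},\delta]$ and equals $1$ on $[-\mu^{-0.7}/2,\delta/2]$. The commutator is bounded pointwise by $C(\mu^2|v|+\mu|\nabla v|)$.

- In the inner transition zone $e^f\le C\mu^{-b/10}$, so the weighted norm of the commutator is $\mathcal O(\mu)$.
- On $\{\psi\ge\delta/2\}$ we have $\Phi_2\ge\epsilon\mu^{0.1}$. By (2.11), the $H^1$ norm of $v$ on this set is $\mathcal O(\mu^{-\infty})$.

Therefore, uniformly in $\delta$,

$$
\delta^{-2}\|v\|_{\{\psi>-\delta\}}+\delta^{-1}\|\nabla\psi\cdot\nabla v\|_{\{\psi>-\delta\}}=\mathcal O(\mu).\tag{2.12}
$$

Take $\delta=\mu^{-0.8}$, and combine with (2.11) by the Cauchy–Schwarz inequality. We obtain

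$$
\|v\|_{\{\psi>-\mu^{-0.8}\}}=\mathcal O(\mu^{-0.6}),\qquad\|e^{\Phi_2/2}v\|_E=\mathcal O(\mu^{-0.55}).\tag{2.13}
$$

The same bounds hold for $v'$.

Let $\Theta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-0.9]$ and to $1$ on $[-0.8,\infty)$. Define $\theta=\Theta(\log|\psi|/\log\mu)$ in $O$ and $\theta=0$ elsewhere. The function $[\Delta,\theta^2]v$ is supported in $\{-\mu^{-0.8}\le\psi\le-\mu^{-0.9}\}$, and

$$
|[\Delta,\theta^2]v|\le\frac C{\log\mu}\Big(\frac{|\nabla\psi\cdot\nabla v|}{|\psi|}+\frac{|v|}{\psi^2}\Big).
$$

Summing the squares of (2.12) over $\mathcal O(\log\mu)$ dyadic layers, we find

$$
\|[\Delta,\theta^2]v\|=\mathcal O\big(\mu(\log\mu)^{-1/2}\big)=o(\mu).\tag{2.14}
$$

**Step 3: pairing near $\partial O$.** Let $\zeta=(1-\theta^2)\chi_0(\psi)$, where $\chi_0=1$ on $(-\infty,r_0/2]$ and $\chi_0=0$ on $[r_0,\infty)$. Green's formula gives

$$
\mu\int_Oc\,(1-\theta^2)|u|^2=\langle\zeta v,(\Delta+\lambda)u\rangle-\big\langle\zeta\big((\Delta+\lambda)v-\mu cu\big),u\big\rangle-\langle[\Delta,\zeta]v,u\rangle .
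$$

In the second term, $(\Delta+\lambda)v-\mu cu$ equals $-i\mu v'+a_2v$ up to an error $\mathcal O(e^{-K'\mu})$. This error is negligible because $K'>K$.

Split the first two terms between $O$ and $E$, and use $1\le e^{\Phi_2/2}e^{\Phi_1}$ on $E$. By (2.9), (2.13) and $N(u,v)=\mathcal O(1)$, both terms are $\mathcal O(\mu^{0.95})$.

In the third term, the part in $O$ is $o(\mu)$ by (2.14). The part in $\{\psi\ge r_0/2\}$ is exponentially small by (2.11), since $\Phi_2\ge2(K+1)\mu$ there. As $\min_{\overline O}c>0$, we conclude that

$$
\int_O(1-\theta^2)|u|^2=o(1).\tag{2.15}
$$

**Step 4: pairing inside $O$.** In this step $s$ is real. Let $h=1/\mu$ and $\mathcal L=h(\Delta+\lambda)$. Let $\tilde\theta$ be a cut-off equal to $1$ on $\{\psi\le-\mu^{-0.9}/2\}$ and to $0$ on $\{\psi\ge-\mu^{-0.9}/4\}$. Extend $w=\theta^2v$ and $q=\tilde\theta u$ by zero to $\mathbb R^d$. By (2.8), (2.10) and (2.14), we have in $L^2(\mathbb R^d)$

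$$
iw'+\mathcal Lw=c\,\theta^2q+o(1),\qquad iq'+\mathcal Lq=r+o(1).\tag{2.16}
$$

Here $r=h[\Delta,\tilde\theta]u=\mathcal O(\mu)$ is supported at distance at least $\epsilon h^{0.9}$ from the support of $w$.

Suppose $\overline O\subset\{|x|<R\}$. Choose a real $p\in C_c^\infty(\mathbb R^{2d})$ that vanishes for $|\xi|\le1/4$ and equals $1$ for $|x|\le R+5$, $1/2\le|\xi|\le2$. Let $Q(s)$ be the semiclassical Weyl quantization of $p(x-2s\xi,\xi)$. We use the following standard facts of the semiclassical calculus [23, Chapter 4], all locally uniform in $s$.

(a) $Q$ is self-adjoint and $Q'=i[\mathcal L,Q]$. Its kernel is bounded by $C_kh^{-d}(1+|x-y|/h)^{-k}$ for every $k$.

(b) For a large fixed $s_*$, the symbols of $Q(\pm s_*)$ vanish over $\{|x|\le R\}$. Hence $Q(\pm s_*)z=o(1)$ whenever $z=\mathcal O(1)$ is supported in $\overline O$.

(c) For $|s|\le1$, the symbol of $Q(s)$ equals $1$ near $\overline O\times\{|\xi|=1\}$. Hence $Q(s)z=z+o(1)$ if $z$ is as in (b) and $(h^2\Delta+1)z=o(1)$.

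By (2.9), (2.10) and (2.14), property (c) applies to $z=\theta u$ and to $z=w$.

By (a), $\langle Q^2w,r\rangle=o(1)$. So (2.16) gives

$$
i\frac d{ds}\langle Q^2w,q\rangle=\langle Q^2c\,\theta^2q,q\rangle+o(1).
$$

Extend $\sqrt c$ from $\overline O$ to a uniformly continuous function $m$ on $\mathbb R^d$, bounded between two positive constants. The oscillations of $m$ and of $\theta$ over balls of radius $h^{0.95}$ tend uniformly to $0$. By (a) and Schur's test, $[Q,m]$ and $[Q,\theta]$ tend to $0$ in operator norm. The right side above is therefore $\|mQ(\theta u)\|_{\mathbb R^d}^2+o(1)$.

Integrating over $[-s_*,s_*]$ and using (b) and (c), we get $\int_{-1}^1\|\theta u\|^2ds\to0$. By translation in $s$, the same holds on every bounded interval. Together with (2.15) and $\|u'\|_O=\mathcal O(1)$, this shows that

$$\|u(s)\|_O\to0\quad\text{locally uniformly on }\mathbb R .$$

Now (2.16) gives $\frac d{ds}\|Qw\|_{\mathbb R^d}^2=o(1)$. Integrating from $-s_*$ to $0$ and using (b) and (c) again, we find $\|w(0)\|\to0$. With (2.13), this gives $\|v(0)\|_O\to0$.

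**Step 5: $u$ outside $O$.** Apply (2.6) with the weight $\Phi_1$ to $\chi(\psi)u(0)$, where $\chi$ is supported in $[-2/\mu,r_0]$ and equals $1$ on $[-1/\mu,r_0/2]$. On this support $\Phi_1\le C$. On $\{\psi\ge r_0/2\}$, the weighted norms of $u$ and $\nabla u$ are $\mathcal O(e^{-\mu})$. By (2.9) and (2.10),

$$
\mu^{3/2}\|e^{\Phi_1}u(0)\|_E\le C\mu^2\|u(0)\|_O+\mathcal O(\mu^{3/2})=o(\mu^2).
$$

By this estimate, Step 4 and (2.11), all four terms of $N(u(0),v(0))$ tend to $0$. ∎

We now chain the links together and remove the boundedness assumption. For a vector $Z$, let $|Z|_{\rm obs}$ be the seminorm of Proposition 2.5 applied to $Z_n$, with $\omega$ or $\Gamma_0$ as in (A3). Thus $|Z|_{\rm obs}\le C\|\mathbf B^*Z\|_G$. We write $s=\alpha+i\beta$.

**Lemma 2.6.** *Assume* (A1)–(A3). *There is $\kappa_0>0$ such that, for all $L,M>0$ and $\mu\ge\mu_0(L,M)$, every entire function $Z:\mathbb C\to D(\mathcal A)$ with $i\mu Z'=(\mathcal A-\mu^2)Z$ satisfies*

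$$
\|Z(0)\|\le e^{\kappa_0\mu}\sup_{\mathcal R}e^{-\beta^2}|Z(s)|_{\rm obs}+e^{-M\mu}\sup_{\mathcal R}e^{-\beta^2}\|Z(s)\|,\tag{2.17}
$$

*where $\mathcal R=\{|\alpha|\le L\mu,\ |\beta|\le\mu/4\}$.*

*Proof.* **Step 1: a norm for the whole chain.** Apply the Fursikov–Imanuvilov lemma in $\Omega$, with a ball $B\Subset O_1$. Let $\Phi_0$ be a corresponding exponential weight on $\overline\Omega\setminus B$, normalized so that $-K_0\mu\le\Phi_0\le0$ in $\Omega$.

Put $M_1=0$ and $O_0=\emptyset$. For $j=1,\dots,n-1$ in turn, apply Proposition 2.5 to $(O_j,c_j)$ with

$$V=\Omega\setminus\overline O_{j-1},\qquad a_1=c_{jj},\qquad a_2=c_{j+1,j+1},\qquad K=M_j+K_0+1 .$$

The observation is the internal one on $O_{j+1}$ if $j<n-1$, and that of (A3) if $j=n-1$. This provides a constant $K'_j$ and a norm $N^j$. We then set $M_{j+1}=M_j+K_j'+1$. Finally, define

$$
\mathbf N(Z)=\|e^{\Phi_0}Z_1\|+\sum_{j=1}^{n-1}e^{M_j\mu}N^j(Z_j,\mu Z_{j+1}),\qquad\kappa_1=M_n+K_0 .
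$$

For large $\mu$ we have $e^{-\kappa_1\mu}\|Z\|\le\mathbf N(Z)\le e^{\kappa_1\mu}\|Z\|$. We claim that

$$
PZ=\mathcal CZ,\quad\mathbf N(Z)=\mathcal O(1),\quad|Z|_{\rm obs}=\mathcal O(e^{-\kappa_1\mu})\quad\Longrightarrow\quad\mathbf N(Z(0))\to0.\tag{2.18}
$$

Indeed, the hypotheses, (2.7) and elliptic regularity give

$$
\|Z\|_{H^2}=\mathcal O(\mu^2e^{K_0\mu}),\qquad\|Z_k\|_{O_k}+\mu\|Z_{k+1}\|=\mathcal O(e^{-M_k\mu})\quad(1\le k\le n-1).
$$

Consider $u=e^{M_j\mu}Z_j$ and $v=\mu e^{M_j\mu}Z_{j+1}$. By (A1) and (A2), on $V$ the expression $Pu-c_{jj}u$ involves only the $Z_k$ with $k>j$. The expression $Pv-c_{j+1,j+1}v-\mu c_ju$ involves only those with $k>j+1$. The choice of $M_{j+1}$ then shows that (2.8) holds. So each term of the sum in $\mathbf N(Z(0))$ tends to $0$.

For the first term of $\mathbf N$, apply (2.6) with the weight $\Phi_0$ to $\chi Z_1$, where $\chi=0$ on $B$ and $1-\chi\in C_c^\infty(O_1)$. The weighted source is $\mathcal O(\mu)$, and so is the commutator, by Caccioppoli's inequality in $O_1$. Hence

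$$\|e^{\Phi_0}Z_1(0)\|\le\mathcal O(\mu^{-1/2})+C\|Z_1(0)\|_{O_1}\to0 .$$

This proves (2.18).

**Step 2: choice of a base point.** We recentre at a weighted maximum, as in Zalcman's lemma for normal families. Let $\kappa_0=2\kappa_1$, and suppose that (2.17) fails along a sequence $\mu\to\infty$. Denote the two suprema by $S_1$ and $S_2$. Then

$$\mathbf N(Z(0))>e^{\kappa_1\mu}S_1+e^{-(M+\kappa_1)\mu}S_2 .$$

Put $\gamma=2(M+2\kappa_1)/L$. Let $s_0=\alpha_0+i\beta_0$ maximize $\mathbf N(Z(s))\,e^{-\gamma|\alpha|-2\beta^2}$ on $\mathcal R$. We have

$$
\mathbf N(Z(0))\,e^{\gamma|\alpha_0|+2\beta_0^2}\le\mathbf N(Z(s_0))\le e^{\kappa_1\mu+\beta_0^2}S_2 .
$$

It follows that $\gamma|\alpha_0|+\beta_0^2\le(M+2\kappa_1)\mu$. Thus $|\alpha_0|\le L\mu/2$ and $\beta_0=\mathcal O(\sqrt\mu)$, so the distance from $s_0$ to $\partial\mathcal R$ tends to infinity. Set

$$
\widetilde Z(s)=e^{4i\beta_0s}\,Z(s_0+s)\big/\mathbf N(Z(s_0)).
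$$

This function solves $P\widetilde Z=\mathcal C\widetilde Z$ with $\lambda=\mu^2+4\beta_0\mu$, and $\lambda/\mu^2\to1$. When $s_0+s\in\mathcal R$,

$$
\mathbf N(\widetilde Z(s))\le e^{\gamma|\alpha|+2\beta^2},\qquad
|\widetilde Z(s)|_{\rm obs}\le e^{-\kappa_1\mu}\,e^{(\beta_0+\beta)^2-4\beta_0\beta-2\beta_0^2}\le e^{-\kappa_1\mu+2\beta^2}.
$$

Since $\mathbf N(\widetilde Z(0))=1$, this contradicts (2.18). ∎

From now on $\kappa=\kappa_0+1$. The operators $\mathcal F_\lambda$ commute with $e^{-it\mathcal A}$, so a time translation changes $|\cdot|_\kappa$ into an equivalent norm. We may therefore observe on $(-T,T)$, and we write $\mathrm{Obs}=\|\mathbf B^*U\|_{L^2(-T,T;G)}$.

An integration by parts gives $2\partial_\lambda\mathcal F_\lambda=(\mathcal A-\lambda)\mathcal F_\lambda$. Hence

$$\mathcal F_\lambda=e^{(\lambda'^2-\lambda^2)/4}\,e^{-(\lambda'-\lambda)\mathcal A/2}\,\mathcal F_{\lambda'}\qquad\text{for }\lambda\le\lambda' .$$

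Taking $\lambda'=\lambda+(1+|\lambda|)^{-1}$ and using parabolic smoothing, we obtain

$$
\|\mathcal F_\lambda U^0\|_{H^2}\le C(1+|\lambda|)\sup_{|\lambda'-\lambda|\le1}\|\mathcal F_{\lambda'}U^0\| .\tag{2.19}
$$

Taking $\lambda'=0$, we obtain

$$
\|\mathcal F_\lambda U^0\|\le Ce^{-\lambda^2/8}|U^0|_\kappa\qquad(\lambda\le0).\tag{2.20}
$$

For a Schwartz function $\phi$, put $\hat\phi(\lambda)=\int e^{-i\lambda t}\phi\,dt$ and $[\phi]_k=\frac1{2\pi}\int|\hat\phi|\,e^{k\sqrt{|\lambda|}}d\lambda$. This quantity is submultiplicative. Fourier inversion gives

$$
\int\phi\,e^{-t^2}U\,dt=\frac1{2\pi}\int\hat\phi(\lambda)\,\mathcal F_\lambda U^0\,d\lambda .\tag{2.21}
$$

The norm of this vector is at most $[\phi]_\kappa|U^0|_\kappa$ in $H$, and at most $C[\phi]_{\kappa+1}|U^0|_\kappa$ in $H^2$.

**Lemma 2.7.** *Assume* (A1)–(A3). *For each $T>0$ there is $C$ such that, for all $U^0\in D(\mathcal A)$ and $\lambda\in\mathbb R$,*

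$$
\|\mathcal F_\lambda U^0\|\le Ce^{\kappa\sqrt{|\lambda|}}\,\mathrm{Obs}+Ce^{-\sqrt{|\lambda|}}\,|U^0|_\kappa .\tag{2.22}
$$

*Proof.* By (2.2) and (2.20), it suffices to treat $\lambda=\mu^2$ with $\mu$ large. Define

$$
Z(s)=\int\phi_s(t)\,e^{-t^2}U(t)\,dt,\qquad\phi_s(t)=e^{-(s-\mu t)^2+i\mu^2t+t^2}.
$$

The function $Z$ is entire, and an integration by parts shows that $i\mu Z'=(\mathcal A-\mu^2)Z$.

Let $|\alpha|\le T\mu/3$ and $|\beta|\le\mu/3$. Then $\phi_s$ is a Gaussian modulated at the frequency $\lambda_s=\mu^2+2\beta\mu\in[\mu^2/3,5\mu^2/3]$. With $t_s=\alpha\mu/(\mu^2-1)$,

$$
|\phi_s(t)|\le Ce^{\beta^2-(\mu^2-1)(t-t_s)^2},\qquad|\hat\phi_s(\lambda')|\le Ce^{\beta^2-(\lambda'-\lambda_s)^2/(4\mu^2)}.\tag{2.23}
$$

In particular $[\phi_s]_k\le C_ke^{\beta^2+2k\mu}$ for $k>0$, and so $\|Z(s)\|\le Ce^{\beta^2+2\kappa\mu}|U^0|_\kappa$.

Let $\chi\in C_c^\infty(-T,T)$ be of Gevrey order $3/2$ and equal to $1$ on $[-T/2,T/2]$. All the $[\chi]_k$ are finite. By (2.23), the function $\phi=(1-\chi)\phi_s$ satisfies $\|\phi\|_{L^1}\le Ce^{\beta^2-4\epsilon\mu^2}$ for some $\epsilon>0$. The Cauchy–Schwarz inequality and submultiplicativity give

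$$
[\phi]_k\le C\,\|\hat\phi\|_{L^\infty}^{1/2}\,[\phi]_{2k+1}^{1/2}\le C_ke^{\beta^2-\epsilon\mu^2}.
$$

Splitting $\phi_s=\chi\phi_s+\phi$, we deduce

$$
\|\mathbf B^*Z(s)\|_G\le Ce^{\beta^2}\big(\mathrm{Obs}+e^{-\epsilon\mu^2}|U^0|_\kappa\big).\tag{2.24}
$$

Lemma 2.6 with $L=T/4$ and $M=2\kappa+2$ now yields

$$\|Z(0)\|\le Ce^{\kappa_0\mu}\,\mathrm{Obs}+Ce^{-2\mu}|U^0|_\kappa .$$

Finally, let $a=\mu^2/(\mu^2-1)$. The convolution formula for Gaussians gives

$$
\mathcal F_{\mu^2}U^0=\sqrt{(a+\mu^2)/\pi}\int e^{-at^2+i\mu^2t}\,e^{-it\mathcal A}Z(0)\,dt .
$$

Hence $\|\mathcal F_{\mu^2}U^0\|\le C\mu\|Z(0)\|$, and (2.22) follows. ∎

**Proof of Theorem 2.1.** We use the compactness–uniqueness method of [5].

(i) If $\mathrm{Obs}=0$, then (2.22) and (2.19) bound $\|\mathcal F_\lambda U^0\|_{H^2}$ by $C(1+|\lambda|)e^{-\sqrt{|\lambda|}}\|U^0\|$. By Fourier inversion, $U\in C^\infty(\mathbb R;D(\mathcal A))$ and $\|U^0\|_{H^2}\le C\|U^0\|$. So $\mathcal N_T$ is finite-dimensional, by Rellich's theorem. Differentiating in time shows that it is invariant under $\mathcal A$. If it is nontrivial, it contains an eigenfunction, and (A4) fails. The converse is immediate.

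(ii) Suppose that $|U_k^0|_\kappa=1$ and $\mathrm{Obs}_k\to0$. By (2.19), the functions $\lambda\mapsto\mathcal F_\lambda U_k^0$ are locally bounded in $D(\mathcal A)$, so their derivatives are locally bounded in $H$. Along a subsequence they converge to a function $F$, locally uniformly in $H$ and pointwise weakly in $D(\mathcal A)$.

By (2.22), for large $k$ the supremum defining $|U_k^0|_\kappa$ is attained in a fixed bounded interval. Hence $F\neq0$. By (2.22) and (2.19), $\|F(\lambda)\|_{H^2}\le C(1+|\lambda|)e^{-\sqrt{|\lambda|}}$. Thus

$$U(t)=\frac{e^{t^2}}{2\pi}\int e^{-i\lambda t}F(\lambda)\,d\lambda$$

is a nonzero element of $C^\infty(\mathbb R;D(\mathcal A))$.

By (2.21) and dominated convergence, $\int\phi\,U_k\,dt\to\int\phi\,U\,dt$ weakly in $D(\mathcal A)$ for every compactly supported $\phi$ of Gevrey order $3/2$. These test functions are dense, and stable under differentiation. So $U$ solves (2.1), and $\mathbf B^*U=0$ on $(-T,T)$. This contradicts (i).

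(iii) Let $u_j$ be the first nonzero component of an eigenfunction. It is an eigenfunction of $-\Delta+c_{11}$, so the eigenvalue is real. If $j<n$, pairing equation $j+1$ with $u_j$ gives $\int c_j|u_j|^2=0$, which contradicts elliptic unique continuation. Hence $j=n$, and unique continuation shows that the observation is nonzero. ∎

**Proof of Corollary 2.2.** Take a Schwartz function $\phi_1$ with integral $1$ and $\operatorname{supp}\hat\phi_1\subset[-1,1]$. For $\phi(t)=\mu^2\phi_1(\mu^2t)$ we have $[\phi]_\kappa\le C\mu^2e^{\kappa\mu}$. The left side of (2.21) differs from $U^0$ by at most $C\mu^{-2}\|U^0\|_{H^2}$. Now apply (2.3). ∎

### 2.2. Controllability by a single control

We consider

$$
iY'=\mathcal A^*Y+\mathbf Bg+\Xi,\qquad Y(0)=Y^0 .\tag{2.25}
$$

In the internal case $\mathbf Bg=(0,\dots,0,\mathbf 1_\omega g)$. In the boundary case the control acts through $y_n=\mathbf 1_{\Gamma_0}g$ on $\Gamma$. The state $Y(T)\in D(\mathcal A)'$ is defined by transposition: for all $U^0\in D(\mathcal A)$,

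$$
\langle Y(T),U(T)\rangle=\langle Y^0,U^0\rangle-i\int_0^T\big(\langle g,\mathbf B^*U\rangle_G+\langle\Xi,U\rangle\big)dt .\tag{2.26}
$$

A *Gevrey source* is a smooth function $\Xi$ of $t\in\mathbb R$, with values in $L^2$ and support in $[0,T]$, such that $\|\partial_t^k\Xi(t)\|\le C^{k+1}k!^\sigma$ for all $k$, with some $\sigma<2$. No spatial regularity is required.

A *Gevrey state* is a vector $Y$ such that $\|(\mathcal A^*)^kY\|\le C^{k+1}k!^\sigma$ for all $k$, with some $\sigma<2$. These states form a subspace invariant under the free evolution. It contains the range of $e^{-z\mathcal A^*}$ for $\operatorname{Re}z>0$, so it is dense in $H$.

**Theorem 2.8.** *Assume* (A1)–(A4), *and let $T>0$. For all Gevrey states $Y^0,Y^1$ and every Gevrey source $\Xi$, there is $g\in L^2(0,T;G)$ such that $Y(T)=Y^1$. In particular, (2.25) is approximately controllable in $H$ in every positive time.*

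*Proof.* By linearity we may take $Y^1=0$. The Fourier transform of $e^{t^2}\Xi$ is $\mathcal O(e^{-\epsilon|\lambda|^{1/\sigma}})$. Also

$$\langle Y^0,U^0\rangle=\int\big\langle\chi(t)e^{-it\mathcal A^*}Y^0,U(t)\big\rangle\,dt$$

if $\chi\in C_c^\infty(0,T)$ has integral $1$. When $\chi$ has Gevrey order $3/2$, the first factor is a Gevrey source. Since $1/\sigma>1/2$, Parseval's formula gives

$$
|\langle Y^0,U^0\rangle|+\Big|\int_0^T\langle\Xi,U\rangle\,dt\Big|\le C\,|U^0|_\kappa ,\tag{2.27}
$$

where $C$ depends on the data only through their Gevrey constants. By (2.3), both terms are continuous functionals of $\mathbf B^*U\in L^2(0,T;G)$. The Riesz theorem provides a control $g$ for which the right side of (2.26) vanishes identically. The last assertion follows by density. ∎

## 3. Main applications

In Theorems 3.1 and 3.3, $(O,c)$ is any coupling pair, and $\omega\subset\Omega$ is any open set not contained in $\overline O$.

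### 3.1. Insensitizing controls for the Schrödinger and plate equations

We consider the problems

$$
iy_t+\Delta y=\xi+\mathbf 1_\omega g,\qquad y|_\Gamma=0,\qquad y(0)=\tau z^0,\tag{3.1}
$$

$$
y_{tt}+\Delta^2y=\xi+\mathbf 1_\omega g,\qquad y|_\Gamma=\Delta y|_\Gamma=0,\qquad(y,y_t)(0)=\tau(z^0,z^1).\tag{3.2}
$$

The unknown perturbation lies in $L^2(\Omega)$ for (3.1), and in $(H^2\cap H^1_0(\Omega))\times L^2(\Omega)$ for (3.2). A control *insensitizes* the functional

$$J=\frac12\int_0^T\!\!\int_\Omega c\,|y|^2\,dx\,dt$$

if $\partial_\tau J|_{\tau=0}=0$ for every perturbation.

**Theorem 3.1.** *Let $T>0$ and let $\xi$ be a Gevrey source. For each of the problems (3.1) and (3.2), there is $g\in L^2((0,T)\times\omega)$ that insensitizes $J$ and brings the unperturbed solution to rest at time $T$.*

**Remark 3.2.** The plate equation belongs to the abstract class of [1]. In a disc, interior sets $\omega$ and $O$ both violate the conditions that are necessary there for exact observability of the cascade. Theorem 3.1 applies nonetheless.

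The restriction $\sigma<2$ is sharp. With the notation of Remark 2.3, and with $\chi$ as in the proof of Theorem 2.8, the source

$$\xi=\chi(t)\sum_ke^{-a\sqrt{\lambda_k}/2}\,e^{-i\lambda_kt}\varphi_k$$

has Gevrey order $2$. Suppose a control brought the solution to rest. Testing against $e^{-i\lambda_kt}\varphi_k$ would give $e^{-a\sqrt{\lambda_k}/2}\le C\|g\|_{L^2}\,e^{-a\sqrt{\lambda_k}}$ for all $k$, which is impossible.

### 3.2. Parabolic cascades with disjoint control and coupling regions

**Theorem 3.3.** *The system*

$$
y_{1,t}+\Delta^2y_1+c\,y_2=0,\qquad y_{2,t}+\Delta^2y_2=\mathbf 1_\omega g,\qquad y_j|_\Gamma=\Delta y_j|_\Gamma=0
$$

*is null controllable in $L^2(\Omega)^2$ in every time $T>0$, with controls $g\in L^2((0,T)\times\omega)$.*

**Theorem 3.4.** *Assume* (A1)–(A4). *Let $|\vartheta|<\pi/2$, $T>0$ and $0<\delta<1$. There is $C$ such that $U(t)=\exp(-te^{i\vartheta}\mathcal A)U^0$ satisfies*

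$$
\|U(T)\|\le C\,\|\mathbf B^*U\|_{L^2(0,T;G)}^{1-\delta}\,\|U^0\|^\delta\qquad\forall\,U^0\in D(\mathcal A).\tag{3.3}
$$

*Consequently, for every $\eta>0$ there is $C_\eta$ with the following property. For all $Y^0\in H$ and $\varepsilon\in(0,1)$, the system $e^{i\vartheta}Y'+\mathcal A^*Y=\mathbf Bg$, $Y(0)=Y^0$, admits a control such that*

$$\|Y(T)\|\le\varepsilon\|Y^0\|,\qquad\|g\|_{L^2(0,T;G)}\le C_\eta\,\varepsilon^{-\eta}\|Y^0\| .$$

This applies to (1.1) whenever $(O,\mathbf 1_{\overline O})$ is a coupling pair and $\omega\not\subset\overline O$.

## 4. Proofs of the applications

### 4.1. Proof of the result on insensitizing controls

Let $A$ be the positive Dirichlet Laplacian. In Sections 4.1 and 4.2 we take $n=2$ and

$$
\mathcal A=\begin{pmatrix}A&0\\c&A\end{pmatrix},\qquad\mathcal M=\begin{pmatrix}A^2&0\\c&A^2\end{pmatrix}.
$$

The bounded operator $X=\int_0^\infty e^{-tA}c\,e^{-tA}dt$ preserves $D(A)$, and satisfies $AX+XA=c$ on $D(A)$. Set

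$$\mathcal J(w_1,w_2)=\big(w_1,\ \tfrac12A^{-1}(w_2-Xw_1)\big).$$

Suppose that $\pm iW'=\mathcal AW$, and let $(u_1,u_2)=\mathcal JW$. Then $Au_2=\frac12(w_2-Xw_1)$ and $\pm iu_2'=\frac12(w_2+Xw_1)$. Hence

$$
w_2=(A\pm i\partial_t)u_2,\qquad(\partial_t^2+\mathcal M)\mathcal JW=0.\tag{4.1}
$$

The map $\mathcal J$ is an isomorphism from $H$ onto $L^2\times D(A)$, and from $D(\mathcal A)$ onto $D(A)\times D(A^2)$. Moreover $\mathcal A$ is invertible. So the solutions of $U''+\mathcal MU=0$ with $U(0)\in D(A)\times D(A^2)$ and $U'(0)\in L^2\times D(A)$ are exactly the functions

$$U=\mathcal J(W^++W^-),\qquad W^\pm(t)=e^{\mp it\mathcal A}W_0^\pm,\qquad W_0^\pm\in D(\mathcal A).$$

**Lemma 4.1.** *For every $T>0$, these solutions satisfy*

$$|W_0^+|_\kappa+|W_0^-|_\kappa\le C_T\|u_2\|_{L^2((0,T)\times\omega)}.$$

*Proof.* Call the left side $\mathcal E$. As before we work on $(-T,T)$, and now $\mathrm{Obs}=\|u_2\|_{L^2((-T,T)\times\omega)}$. Let $Z^\pm(s)=\int\phi_se^{-t^2}W^\pm dt$, with $s$ as in (2.23).

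By (2.21), $Z^-(s)=\frac1{2\pi}\int\hat\phi_s(\lambda)\,\mathcal F_{-\lambda}W_0^-\,d\lambda$. We use the Gaussian decay in (2.23) for $\lambda\le\mu^2/6$, and (2.20) for $\lambda\ge\mu^2/6$. This gives $\|Z^-(s)\|\le Ce^{\beta^2-\epsilon\mu^2}\mathcal E$.

The splitting that led to (2.24) therefore shows that $y=(\mathcal JZ^+)_2$ satisfies

$$\|y(s)\|_\omega\le Ce^{\beta^2}\big(\mathrm{Obs}+e^{-\epsilon\mu^2}\mathcal E\big).$$

By (4.1), $Z_2^+=(-\Delta+\mu^2+i\mu\partial_s)y$. Apply Cauchy's formula on circles of radius $1/\mu$. On the rectangle $\mathcal R$ with $L=T/4$, the norm $\|Z_2^+(s)\|_{H^{-2}(\omega)}$ then obeys the same bound multiplied by $C\mu^2$.

As in Lemma 2.7, Lemma 2.6 now gives (2.22) for $W_0^+$, with $\mathcal E$ in place of $|U^0|_\kappa$. Time reversal gives the same for $W_0^-$. Thus (2.19) and (2.22) hold for the generator $\mathcal A\oplus(-\mathcal A)$ and the observation $u_2|_\omega$. The proof of Theorem 2.1(i)–(ii) applies to this pair without change.

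It remains to check the Fattorini–Hautus test. The spectrum of $\mathcal A$ is positive. So an eigenvector of $\mathcal A\oplus(-\mathcal A)$ has the form $(W,0)$ or $(0,W)$, with $\mathcal AW=\lambda W$ and $\lambda>0$. By the proof of Theorem 2.1(iii), $w_1=0$. Then $u_2=w_2/(2\lambda)$ is an eigenfunction of $A$, and it does not vanish identically on $\omega$. ∎

**Proof of Theorem 3.1.** We use the classical reduction to a cascade [18, 1]. Let $y_2$ be the unperturbed solution. Let $y_1$ be the solution, with zero initial data and the same boundary conditions, of

$$iy_{1,t}+\Delta y_1=c\,y_2,\qquad\text{respectively}\qquad y_{1,tt}+\Delta^2y_1+c\,y_2=0 .$$

If $z$ is the free solution issued from the perturbation, then $\partial_\tau J|_{\tau=0}=\operatorname{Re}\int_0^T\langle cy_2,z\rangle\,dt$. By integration by parts, this vanishes whenever $y_1$ is at rest at time $T$. It therefore suffices to bring $(y_1,y_2)$ to rest.

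For (3.1), this is Theorem 2.8 with $\Xi=(0,\xi)$.

For (3.2), it is equivalent to $\int_0^T\langle\xi+\mathbf 1_\omega g,u_2\rangle\,dt=0$ for all the solutions $U$ above. Apply (2.27) to $W^+$ with the source $\mathcal J^*(0,\xi)$, and to $W^-$ after reversing time. With Lemma 4.1, this gives

$$\Big|\int_0^T\langle\xi,u_2\rangle\,dt\Big|\le C\|u_2\|_{L^2((0,T)\times\omega)} .$$

The Riesz theorem provides $g$. ∎

### 4.2. Proofs of the results on parabolic cascades

We use the following consequence of the two-constants theorem. Let $F$ be holomorphic near the closed unit disc, with values in a Hilbert space, and bounded by $M$ on this disc. For $0<\rho<1$,

$$
\sup_{|z|\le\rho}\|F(z)\|\le C_\rho\,\|F\|_{L^2(-1,1)}^{\varrho}\,M^{1-\varrho},\tag{4.2}
$$

where $\varrho=\varrho(\rho)\in(0,1)$ and $\varrho\to1$ as $\rho\to0$. To see this, apply the two-constants theorem to the primitive $\int_0^zF$ in each half-disc, and then use Cauchy's formula on a slightly smaller disc. The harmonic measure of the diameter tends to $1$ near the origin.

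**Proof of Theorem 3.3.** Let $U(t)=e^{-t\mathcal M}U^0$, which is holomorphic for $\operatorname{Re}t>0$. For $0<r\le1/8$, the series

$$
\widetilde U(s)=\sum_{k\ge0}\frac{s^{2k}}{(2k)!}\,\partial_t^kU(r)
$$

solves $\widetilde U''+\mathcal M\widetilde U=0$ with data $(U(r),0)$. Kannai's formula gives

$$U(2r)=(4\pi r)^{-1/2}\int_{\mathbb R}e^{-s^2/(4r)}\,\widetilde U(s)\,ds .$$

The function $\phi(s)=(4\pi r)^{-1/2}e^{s^2-s^2/(4r)}$ satisfies $[\phi]_\kappa\le e^{C/r}$. By (2.21), Lemma 4.1 with $T=1$, and Cauchy's inequalities,

$$
\|U(2r)\|\le e^{C/r}\sup_{0\le s\le1}\|\tilde u_2(s)\|_\omega\le e^{C'/r}\sup_{|z-r|\le r/4}\|u_2(z)\|_\omega .
$$

We now apply (4.2), rescaled to the disc $|z-r|\le r/2$. It gives a fixed $\varrho\in(0,1)$ such that

$$
\|U(t)\|\le e^{C/t}\,\|u_2\|_{L^2((0,t)\times\omega)}^{\varrho}\,\|U^0\|^{1-\varrho}\qquad(0<t\le1/4).
$$

We conclude by a variant of Miller's telescoping argument [20]. Let $T\le1/4$ and $1-\varrho<q<1$. Apply the last inequality on the intervals $(Tq^{k+1},Tq^k)$ for $k=0,1,\dots$, and substitute each estimate into the preceding one. The norms $\|U(Tq^k)\|$ are bounded, so in the limit

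$$
\|U(T)\|\le\exp\Big(\frac C{T(1-q)}\sum_{k\ge0}\Big(\frac{1-\varrho}q\Big)^k\Big)\,\|u_2\|_{L^2((0,T)\times\omega)} .
$$

The series converges. By duality this is null controllability in time $T$, hence also in every larger time. ∎

**Proof of Theorem 3.4.** Here $\mathcal A$ is again the general operator of Section 2. Let $z_0=e^{i\vartheta}T/2$. The function $F(z)=\mathbf B^*e^{-z\mathcal A}U^0$ is holomorphic and bounded by $C\|U^0\|$ on the disc $|z-z_0|\le\frac12\operatorname{Re}z_0$. One diameter of this disc lies in the segment $e^{i\vartheta}(0,T)$. By (4.2), there is $\rho>0$, depending on $\delta$, such that

$$
\sup_{|z-z_0|\le\rho}\|F(z)\|_G\le C\,\|\mathbf B^*U\|_{L^2(0,T;G)}^{1-\delta}\,\|U^0\|^\delta .
$$

Now $t\mapsto F(z_0+it)$ is the observation of the solution of (2.1) with initial datum $U(T/2)$. Theorem 2.1, used in time $\rho$, bounds $|U(T/2)|_\kappa$ by the same expression.

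The operator $e^{-\bar z_0\mathcal A^*}$ maps the unit ball of $H$ to Gevrey states with uniform constants. So (2.27) gives $\|U(T)\|\le C|U(T/2)|_\kappa$, which proves (3.3).

By Young's inequality,

$$\|U(T)\|\le C\varepsilon^{-\delta/(1-\delta)}\|\mathbf B^*U\|_{L^2(0,T;G)}+\varepsilon\|U^0\| .$$

Choose $\delta$ with $\delta/(1-\delta)=\eta$. The Hahn–Banach theorem splits the functional $U^0\mapsto\langle U(T),Y^0\rangle$ into two functionals, dominated by the two terms on the right multiplied by $\|Y^0\|$. The first defines the control, and the second is the final state. ∎

## 5. Conclusion and perspectives

For couplings that jump at the edge of a smooth interior region with connected complement, a pure Schrödinger cascade is observed from a small set with the same type of loss as a single equation. Several questions remain open.

*Heat cascades.* We do not obtain $\delta=0$ in (3.3). Our constant $C_T$ comes from contradiction arguments, and an iteration as in Theorem 3.3 would require a bound on it as $T\to0$.

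*Continuous couplings.* Positivity of $c$ up to $\partial O$ is used in Steps 3 and 4 of Proposition 2.5. The Lipschitz couplings of [1] that vanish at the edge of their support are not covered. Neither are coupling regions that touch $\Gamma$. For heat cascades whose coupling regions all share an open subset of $\omega$, see [11].

*Waves.* The variable $s$ in Lemma 2.6 corresponds to the time of the wave equation, and it ranges over an interval of length proportional to the frequency. Our method therefore does not decide whether the wave cascade of [1] has the unique continuation property in finite time when GCC fails.
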